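\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{Wyner-Ziv Coding Without Rate Loss:\\
The Role of Cycles in the Correlation Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wyner-Ziv coding of a binary source has no rate loss relative to predictive
coding when the correlation is a Z-channel. We ask which property of that
channel is responsible, and answer for all finite alphabets and sources of
full support. After merging equivalent outputs, join each input of the
correlation channel to the outputs it can produce. If this graph is a forest,
there is no rate loss for any source or distortion measure. If it has a cycle,
every source suffers a loss for some distortion measure, and almost every
source does so for the Hamming distance. We then show that, for almost every
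source, the loss at small Hamming distortion $d$ is either zero or asymptotic
to $\gamma d^r$ with $r$ an integer, and we determine $r$ and $\gamma$. The
exponent detects odd cycles and transversals of Latin squares.
\end{abstract}

\section{Introduction}
A distributed source coder compresses without seeing the side information of
its decoder. This usually costs rate in comparison with a predictive coder,
which does see it. The correlation models for which it costs nothing are
therefore of particular interest.

The setup is as follows. The source $X$ takes values in a set $\mathcal X$ of
$n$ letters, with a distribution $\pi$ that always has \emph{full support}.
The side information $Y$ is the output of a finite channel $W(y|x)$ with input
$X$. A distortion measure is a function
$\rho:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ with $\hat{\mathcal X}$
finite. The Hamming distance has $\hat{\mathcal X}=\mathcal X$ and
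$\rho(x,z)=1\{x\ne z\}$. At a feasible distortion level $d$, the rate loss of
Wyner-Ziv (WZ) coding, in nats, is
\[
\Delta R(d)=R_{WZ}(d)-R_{X|Y}(d)\ge0 .
\]
We delete zero columns of $W$ and merge proportional ones. This replaces $Y$
by a sufficient statistic and changes neither rate. The resulting channel is
called \emph{reduced}. The \emph{list} of an output is
$L_y=\{x:W(y|x)>0\}$, and $k_y=|L_y|$. We assume that some $k_y\ge2$, since
otherwise both rates are zero. The \emph{support graph} $\Gamma$ is the
bipartite graph joining each $y$ to the points of $L_y$.

Wyner and Ziv \cite{WZ} determined $R_{WZ}$ and found a positive loss for
binary symmetric correlation, and Zamir \cite{Zamir} gave general upper bounds
on the loss. It vanishes in the quadratic Gaussian case \cite{Wyner} and for
erasure side information \cite{PDT,VW}. Deligiannis et al.\ \cite{Z} showed
that it vanishes for the Z-channel with the Hamming distance. Sechelea et
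al.\ \cite{source} then evaluated it for the binary asymmetric channel
\begin{equation}
W=\begin{bmatrix}1-a&a\\ b&1-b\end{bmatrix},
\label{eq:bac}
\end{equation}
and in \cite{journal}, the work closest to ours, they showed that the
Z-channel is the only nondegenerate member of this family without loss.

For a given source and distortion level, absence of loss amounts to the
existence of an auxiliary variable satisfying certain Markov conditions
\cite{WZ,Wyner}. This does not say which channels admit such a variable, and
we know of no classification beyond the binary one.

In this paper we give the classification, and measure how nearly the other
channels avoid the loss. Theorem~\ref{th:forest} shows that the relevant
property is the absence of cycles in $\Gamma$. Theorem~\ref{th:order} gives
the leading term of $\Delta R(d)$ at small Hamming distortion, for every
channel and almost every source. Acyclicity is known to govern other problems
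of gluing probability laws \cite{Vorobev,BFK}, although we use no result
from them.

\section{Source Coding with Side Information at Both Ends}
The predictive function $R_{X|Y}(d)$ is the minimum of $I(X;\hat X|Y)$ over
$p(\hat x|x,y)$ with $E[\rho(X,\hat X)]\le d$. For $\lambda>0$ put
\[
\epsilon=e^{-\lambda},\qquad
F_{X|Y}(\lambda)=\min_d\,[R_{X|Y}(d)+\lambda d].
\]
This splits into one ordinary rate distortion problem for each $y$. Given a
distribution $q_y$ on $\hat{\mathcal X}$, define
\[
Z_y(x)=\sum_z q_y(z)\epsilon^{\rho(x,z)},\quad
Q_y(x|z)=\frac{p(x|y)\epsilon^{\rho(x,z)}}{Z_y(x)} .
\]
The classical optimality conditions \cite[Sec.~2.5]{Berger} state that there
is a $q_y$ with
\begin{equation}
\textstyle\sum_x Q_y(x|z)\le1\quad\text{for all } z,
\label{eq:kkt}
\end{equation}
and that for any such choice
\begin{equation}
F_{X|Y}(\lambda)=-E[\ln Z_Y(X)].
\label{eq:Fc}
\end{equation}

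For the Hamming distance the solution is Erokhin's \cite{Erokhin}. Define
$\theta_y>0$ by
\begin{equation}
\textstyle\sum_x\big(p(x|y)/\theta_y-1\big)^+=1/\epsilon-1,
\label{eq:theta}
\end{equation}
and let $q_y(x)=\frac{\epsilon}{1-\epsilon}(p(x|y)/\theta_y-1)^+$. Then
\begin{equation}
Z_y(x)=\epsilon\max\{1,\;p(x|y)/\theta_y\}.
\label{eq:Z}
\end{equation}
The sum in (\ref{eq:kkt}) is an increasing function of $p(z|y)/Z_y(z)$, so it
is maximal throughout the support of $q_y$. Its $q_y$-average is one, so
(\ref{eq:kkt}) holds.

The level $\theta_y$ is continuous and strictly increasing in
$\epsilon\in(0,1)$, and tends to zero with $\epsilon$. For all small
$\epsilon$ and all $x,z\in L_y$ we thus have
\begin{align}
Z_y(x)&=p(x|y)\,(1+(k_y-1)\epsilon),\label{eq:Zsmall}\\
Q_y(x|z)&=\frac{\epsilon^{1\{x\ne z\}}}{1+(k_y-1)\epsilon},\label{eq:Q}\\
F_{X|Y}(\lambda)&=H(X|Y)-K\epsilon+O(\epsilon^2),\label{eq:Fsmall}
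\end{align}
where $K=E[k_Y-1]>0$.

\section{Source Coding with Side Information at the Decoder Only}
By \cite{WZ}, $R_{WZ}(d)$ is the minimum of $I(X;U|Y)$ over finite-valued $U$
with $U\leftrightarrow X\leftrightarrow Y$ and reconstructions
$\hat X=f(U,Y)$ with $E[\rho(X,\hat X)]\le d$. Both rate distortion functions
are convex. Define $F_{WZ}$ from $R_{WZ}$ as above, and let
$G=F_{WZ}-F_{X|Y}$. If $\Delta R\equiv0$, then $G\equiv0$.

\subsection{Expression of the Rate Loss}
Expanding the definition of $Q_y$ and using (\ref{eq:Fc}) gives
\begin{multline}
I(X;U|Y)+\lambda E[\rho(X,\hat X)]-F_{X|Y}(\lambda)\\
=E\Big[D\big(p(\cdot|U,Y)\,\big\|\,Q_Y(\cdot|f(U,Y))\big)\Big].
\label{eq:identity}
\end{multline}
By (\ref{eq:kkt}), each divergence is nonnegative, and is zero only if its
arguments coincide.

Suppose that $G(\lambda)=0$, and let $(U,f)$ be optimal. Then
$p(\cdot|u,y)=Q_y(\cdot|f(u,y))$ whenever $p(u,y)>0$. Bayes' rule and the
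Markov chain yield
\begin{equation}
p(u|x)=p(u|y)\,\frac{\epsilon^{\rho(x,f(u,y))}}{Z_y(x)},\qquad x\in L_y .
\label{eq:rigid}
\end{equation}
Consider a cycle $x_1,y_1,x_2,\dots,x_\ell,y_\ell$ of $\Gamma$, with
$\ell\ge2$ and $x_{\ell+1}=x_1$. If $p(u|x_1)>0$, then (\ref{eq:rigid}) makes
every $p(u|x_i)$ positive. Multiplying the ratios of consecutive ones gives,
with $z_i=f(u,y_i)$,
\begin{equation}
\Psi(\epsilon):=\prod_{i=1}^{\ell}\frac{Z_{y_i}(x_i)}{Z_{y_i}(x_{i+1})}
=\epsilon^{N},
\label{eq:cycle}
\end{equation}
where $N=\sum_i[\rho(x_i,z_i)-\rho(x_{i+1},z_i)]$.

\subsection{Channels Without Cycles}
Let $\Gamma$ be a forest, and let $T_y(z|x)$, $x\in L_y$, be the optimal
predictive test channels at level $d$. For $x$ in the component of $y$, let
$\phi_y(x)\in L_y$ be the first input on the unique path from $y$ to $x$. For
all other $x$, let $\phi_y(x)$ be one fixed point of $L_y$.

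Take $U=(U_y)_y$, with coordinates independent given $X$ and
\[
U_y\sim T_y(\cdot\,|\phi_y(X)),\qquad \hat X=U_Y .
\]
Given $Y=y$ we have $\phi_y(X)=X$, so the distortion is the predictive one.
For $y'\ne y$, the set $L_y\cup\{y\}$ is connected in $\Gamma-y'$, so
$\phi_{y'}$ is constant on $L_y$. Given $Y=y$, the other coordinates of $U$
are therefore independent of $(X,U_y)$. Hence
\[
I(X;U|Y)=I(X;\hat X|Y)=R_{X|Y}(d).
\]

\subsection{Channels With a Cycle: Choosing the Distortion}
Fix a source and a cycle. Since $W$ is reduced, the posteriors $p(\cdot|y)$
are distinct. In the space of functions $v:\mathcal X\to\mathbb R$, the
hyperplane $E[v(X)|y_1]=0$ thus differs from each hyperplane $E[v(X)|y]=0$,
$y\ne y_1$, and from $v(x_1)=v(x_2)$. Choose $v$ on the first and on none of
the others. For a large constant $C$ put
\[
\rho(x,0)=C,\qquad \rho(x,1)=C+v(x).
\]
Take $\lambda>0$ small and suppose that $G(\lambda)=0$.
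\begin{itemize}
\item If $E[v|y]>0$, then $E[\epsilon^{v}|y]<1$. The point mass $q_y=\delta_0$
satisfies (\ref{eq:kkt}), strictly for $z=1$. So $f(u,y)=0$ whenever
$p(u,y)>0$, and (\ref{eq:rigid}) makes $p(u|\cdot)$ constant on $L_y$. The
case $E[v|y]<0$ is symmetric.
\item For $y_1$, Jensen's inequality gives $E[\epsilon^{\pm v}|y_1]>1$, so
neither point mass satisfies (\ref{eq:kkt}). Thus $q_{y_1}$ has full support,
and for either $z$ the ratio $\epsilon^{\rho(x,z)}/Z_{y_1}(x)$ is a strictly
monotone function of $v(x)$.
\end{itemize}
Take $u$ with $p(u|x_1)>0$. The outputs $y_2,\dots,y_\ell$ force
$p(u|x_1)=p(u|x_2)$, and $y_1$ forbids it. Hence $G(\lambda)>0$.

\subsection{Channels With a Cycle: The Hamming Distance}
Let $\Gamma$ have a cycle, and suppose that $\Delta R\equiv0$ for the Hamming
distance. We show that $\pi$ lies in a null set determined by $W$.

For any cycle, the exponent $N=\ln\Psi(\epsilon)/\ln\epsilon$ in
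(\ref{eq:cycle}) is an integer and is continuous in $\epsilon\in(0,1)$, so it
is constant. By (\ref{eq:Zsmall}), $\Psi$ is constant near zero. Therefore
\begin{equation}
N=0\quad\text{and}\quad\Psi(\epsilon)=1\quad\text{for all }\epsilon\in(0,1).
\label{eq:flat}
\end{equation}
For small $\epsilon$, the second equality reads
\begin{equation}
\prod_{i=1}^{\ell}\frac{W(y_i|x_i)}{W(y_i|x_{i+1})}=1 .
\label{eq:balanced}
\end{equation}
As this holds on every cycle, we can write $W(y|x)=\alpha(x)\beta(y)$ on all
edges, by defining positive $\alpha,\beta$ along a spanning forest. They
depend only on $W$. With $m(x)=\pi(x)\alpha(x)$ we have
$p(x|y)=m(x)/m(L_y)$ on $L_y$. In particular, distinct outputs have distinct
lists. There are two cases.

\begin{itemize}
\item \emph{Some cycle has $\ell=2$.} Then $N=0$ implies that $f(u,y_1)=x_1$
if and only if $f(u,y_2)=x_1$, for every $u$ with $p(u|x_1)>0$. Summing
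(\ref{eq:rigid}) over $u$ in the form
\[
1/Z_{y_i}(x_1)=\textstyle\sum_u p(u|x_1)\,\epsilon^{-\rho(x_1,f(u,y_i))}
\]
gives $Z_{y_1}(x_1)=Z_{y_2}(x_1)$. Letting $\epsilon\to0$ in
(\ref{eq:Zsmall}), we get $m(L_{y_1})=m(L_{y_2})$. The lists differ, so this
is a nontrivial homogeneous linear equation in $\pi$.

\item \emph{No cycle has $\ell=2$.} Discard the null set on which two values
of $m$ coincide, and fix a cycle. Let $x_i^*$ be the one of $x_i,x_{i+1}$ with
smaller $m$, and put
\begin{align*}
B_i&=\{x\in L_{y_i}:m(x)\ge m(x_i^*)\},\\
\sigma_i&=\textstyle\sum_{x\in B_i}\big(m(x)/m(x_i^*)-1\big).
\end{align*}
By (\ref{eq:theta}) and (\ref{eq:Z}), the $i$th factor of $\Psi$ is constant
for $\epsilon\le1/(1+\sigma_i)$ and strictly monotone just after that point.
By (\ref{eq:flat}), the largest $\sigma_i$ is attained twice, say
$\sigma_i=\sigma_j$. The sets $B_i,B_j$ have at least two points each and at
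most one in common. So $\sigma_i-\sigma_j$ is a nonzero homogeneous rational
function of $\pi$, one of finitely many, and it vanishes only on a null set.
\end{itemize}
The last three subsections prove the following.

\begin{theorem}\label{th:forest}
Let $W$ be a finite reduced channel with support graph $\Gamma$, and consider
sources of full support.
\begin{enumerate}
\item If $\Gamma$ is a forest, then $\Delta R\equiv0$ for every source and
every distortion measure.
\item If $\Gamma$ has a cycle, then every source has $\Delta R\not\equiv0$ for
some distortion measure with two reconstruction letters.
\item If $\Gamma$ has a cycle, then Lebesgue-almost every source has
$\Delta R\not\equiv0$ for the Hamming distance.
\end{enumerate}
\end{theorem}

The graph of the Z-channel is a path, and that of an erasure channel is a
subdivided star, so the first part contains both known discrete examples. It
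also covers every channel on $\{1,\dots,n\}$ with $Y\in\{X,X+1\}$.
Section~\ref{sec:examples} shows that ``almost'' cannot be removed from the
third part.

\section{Optimal $p(U|X)$ and Rate Loss at Low Distortion}
From now on the distortion is the Hamming distance, and $\epsilon$ is small
enough for (\ref{eq:Q}) to hold. We describe $U$ by its posteriors, as in
\cite{WW}. Let
\[
\psi(s,t)=s\ln(s/t)-s+t\ge0,\qquad \psi(0,t)=t .
\]
For a distribution $p$ on $\mathcal X$, put $P_y=\sum_xp(x)W(y|x)$ and
\[
J_\epsilon(p)=\sum_y\min_{z\in L_y}\sum_{x\in L_y}
\psi\big(p(x)W(y|x),\,P_yQ_y(x|z)\big).
\]
Reconstructing outside $L_y$ never helps, so (\ref{eq:identity}) becomes
\begin{equation}
G(\lambda)=\min\Big\{\sum_u\omega_uJ_\epsilon(p_u):
\sum_u\omega_up_u=\pi\Big\},
\label{eq:envelope}
\end{equation}
the minimum being over finite convex combinations. By continuity and
Carath\'eodory's theorem, it is attained with at most $n+1$ terms.

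\subsection{Shape of the Posteriors}
The posteriors that matter will have the form
$p(x)\approx w(x)\epsilon^{h(x)}$. For an integer $r\ge1$, a \emph{profile of
depth $r$} is a pair $h:\mathcal X\to\{0,\dots,r\}$,
$w:\mathcal X\to[0,\infty)$, with $w>0$ on $\{h<r\}$ and
$\sum_{h(x)=0}w(x)=1$, for which every list $L_y$ is of one of three types:
\begin{itemize}
\item[I.] Some $z\in L_y$ has $h(z)\le r-2$, and every other $x\in L_y$ has
$h(x)=h(z)+1$ and $w(x)W(y|x)=w(z)W(y|z)$.
\item[II.] Some $z\in L_y$ has $h(z)=r-1$, and every other $x\in L_y$ has
$h(x)=r$.
\item[III.] All points of $L_y$ have $h=r$, and at most one has $w>0$.
\end{itemize}
The \emph{base} of the profile is the distribution $\mu=w\cdot1\{h=0\}$. With
$z_y$ the distinguished point of $L_y$, its \emph{cost} is
\[
\kappa=\sum_{y\text{ of type II}}\ \sum_{x\in L_y\setminus\{z_y\}}
\psi\big(w(x)W(y|x),\,w(z_y)W(y|z_y)\big).
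\]
Let $\Pi_r$ be the convex hull of the bases of depth $r$. For $\pi\in\Pi_r$
let
\begin{equation}
c_r(\pi)=\inf\Big\{\sum_i\omega_i\kappa_i:\sum_i\omega_i\mu_i=\pi\Big\},
\label{eq:cr}
\end{equation}
over finite convex combinations of profiles of depth $r$. Interiors and
boundaries are relative to the affine hull of the simplex. We make four
observations.

(O1) $\Pi_1$ is the whole simplex. Indeed, take $(h,w)=(0,1)$ at one point and
$(1,0)$ elsewhere.

(O2) The bases of depth $r+1$ are exactly the bases of depth-$r$ profiles of
cost zero. In one direction, replace $(h,w)$ by $(r,0)$ wherever $h=r+1$. In
the other, put $h=r+1$ wherever $w=0$. In particular
$\Pi_{r+1}\subseteq\Pi_r$.

(O3) For a profile of depth $r$, the distribution
$p_\epsilon\propto w\epsilon^h$ tends to $\mu$, and
$J_\epsilon(p_\epsilon)\le(\kappa+o(1))\epsilon^r$. Indeed, lists of type I
contribute zero. In a list of type II, the terms $x\ne z_y$ give
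$\epsilon^r$ times their share of the cost, up to $o(\epsilon^r)$. The term
$z_y$ is $O(\epsilon^{r+1})$, since its arguments are $O(\epsilon^{r-1})$ and
have ratio $1+O(\epsilon)$. A list of type III contributes at most
$P_y\ln(1+(k_y-1)\epsilon)=O(\epsilon^{r+1})$.

(O4) Every base of depth $n$ comes from a profile with
$J_\epsilon(p_\epsilon)=0$. Indeed, $h$ varies by at most one in a list, so
$h\le n-1$ on each component of $\Gamma$ that meets $\{h=0\}$. There, all
lists with $k_y\ge2$ are of type I. On the other components put $(h,w)=(n,0)$.

We now prove a converse to (O3). Suppose that, along a sequence
$\epsilon\to0$, arbitrary distributions $p_\epsilon$ tend to $\mu$ and
$J_\epsilon(p_\epsilon)/\epsilon^r$ has a finite limit. Pass to a subsequence
on which the minimizer $z$ for each $y$ is fixed, and all ratios
$p_\epsilon(x)/\epsilon^j$, $0\le j\le r$, converge in $[0,\infty]$. Call $x$
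\emph{regular} if one of its limits is finite and positive. In that case let
$h(x)$ be the corresponding $j$, and $w(x)$ the limit. Otherwise put
$(h(x),w(x))=(r,0)$. Then $\mu=w\cdot1\{h=0\}$.

Fix $y$, and write $s_x=p_\epsilon(x)W(y|x)$ and $t_x=P_yQ_y(x|z)$ for
$x\in L_y$. Every $\psi(s_x,t_x)$ is $O(\epsilon^r)$. We use two elementary
facts: $\psi(s,t)=o(t)$ implies $s/t\to1$, and for $C>e$,
\begin{equation}
s\le\max\{Ct,\ \psi(s,t)/(\ln C-1)\}.
\label{eq:psi}
\end{equation}
The ratio $P_y/\epsilon^{r-1}$ converges in $[0,\infty]$, which leaves three
cases.
\begin{itemize}
\item \emph{The limit is infinite.} Then $t_x/\epsilon^r\to\infty$, so
$s_x\sim t_x$ on $L_y$. Thus $s_z\sim P_y$, and $s_x\sim\epsilon s_z$ for
$x\ne z$. If no point of $L_y$ is regular, the list is of type III. Otherwise
$z$ is regular, because $s_z\le1$, and $h(z)\le r-2$. The list is then of
type I.
\item \emph{The limit is finite and positive.} For $x\ne z$ we have
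$t_x=O(\epsilon^r)$, so $s_x=O(\epsilon^r)$ by (\ref{eq:psi}). Hence
$h(z)=r-1$ and the list is of type II. For $x\ne z$, the ratio
$\psi(s_x,t_x)/\epsilon^r$ tends to the corresponding term of the cost.
\item \emph{The limit is zero.} Then $h(z)=r$. For $x\ne z$ we have
$t_x=o(\epsilon^r)$, so $s_x=o(\epsilon^r)$ by (\ref{eq:psi}) with $C$
arbitrarily large. The list is of type III.
\end{itemize}
Since all terms of $J_\epsilon$ are nonnegative, we obtain the following.

\begin{lemma}\label{lem:limit}
If $p_\epsilon\to\mu$ and $J_\epsilon(p_\epsilon)/\epsilon^r\to\kappa<\infty$
along a sequence $\epsilon\to0$, then $\mu$ is the base of a profile of depth
$r$ and cost at most $\kappa$.
\end{lemma}

\subsection{Deriving the Leading Term of the Rate Loss}
Let $\pi\in\inter\Pi_r$. For small $\eta>0$, the $n$ points
$\pi+\eta(\delta_x-\pi)$ lie in $\Pi_r$, span $\mathbb R^n$, and have
$\pi$-weighted average $\pi$. So $\pi$ is a combination, with positive
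weights, of bases that span $\mathbb R^n$. Mixing a little of it into any
combination in (\ref{eq:cr}) gives that combination the same property, at an
arbitrarily small extra cost.

Now replace each base $\mu_i$ by the distribution $p_{i,\epsilon}$ of (O3).
The linear maps $\omega\mapsto\sum_i\omega_ip_{i,\epsilon}$ converge to a
surjective map, so there are weights $\omega_i(\epsilon)\to\omega_i$ with
$\sum_i\omega_i(\epsilon)p_{i,\epsilon}=\pi$. They sum to one and are
eventually positive. This defines the test channel
\begin{equation}
p(U=i|x)=\omega_i(\epsilon)\,p_{i,\epsilon}(x)/\pi(x),
\label{eq:test}
\end{equation}
and shows that $\limsup G(\lambda)/\epsilon^r\le c_r(\pi)<\infty$. For $r=n$,
(O4) gives $G(\lambda)=0$ for all large $\lambda$.

For the reverse inequality, take optimal combinations of $n+1$ terms in
(\ref{eq:envelope}), along a sequence attaining
$\liminf G(\lambda)/\epsilon^r$. Pass to a subsequence on which the weights
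and posteriors converge, and discard the terms whose weights tend to zero. The
remaining terms have $J_\epsilon=O(\epsilon^r)$, and their limits still
average to $\pi$. Along a further subsequence, Lemma~\ref{lem:limit} turns
them into a combination in (\ref{eq:cr}) whose cost is at most the $\liminf$.
Therefore
\begin{equation}
G(\lambda)=(c_r(\pi)+o(1))\,\epsilon^r,
\label{eq:G}
\end{equation}
and the infimum in (\ref{eq:cr}) is attained. By (O2), $c_r(\pi)>0$ if and
only if $\pi\notin\Pi_{r+1}$.

We also have $c_1(\pi)<K$. The profiles in (O1) have average cost $K$. Take
one whose base point shares a list with another letter, and give that letter a
small positive $w$. This lowers the cost, since $\psi(s,t)<t$ for $0<s<et$.

It remains to pass from $\lambda$ to $d$. Let $R$ be either rate distortion
function, $F$ its transform, and $H=H(X|Y)$. By (\ref{eq:Fsmall}) and
(\ref{eq:G}),
\[
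F(\lambda)=H-(A+o(1))e^{-\lambda},
\]
with $A=K$ in the predictive case and $A=K-c_1(\pi)>0$ in the WZ case. Let
$-\lambda$ be a subgradient of $R$ at $d>0$, so that
$F(\lambda)=R(d)+\lambda d$. For every fixed $\lambda'$ we have
$F(\lambda)\ge R(d)\ge F(\lambda')-\lambda'd$. As $F$ is nondecreasing and
below its limit $H$, it follows that $\lambda\to\infty$ when $d\to0$. For
fixed $t>0$, the inequalities $F(\lambda\pm t)\le F(\lambda)\pm td$ give
\[
A\,\frac{1-e^{-t}}{t}+o(1)\le d\,e^{\lambda}\le A\,\frac{e^t-1}{t}+o(1).
\]
Letting $t\to0$ shows that $e^{-\lambda}\sim d/A$, and hence
\begin{equation}
R(d)=H-d\ln(A/d)-d+o(d).
\label{eq:R}
\end{equation}
For $r=1$, subtracting the two instances of (\ref{eq:R}) gives the loss.

For the other cases, let $-\lambda_c$ and $-\lambda_w$ be subgradients of
$R_{X|Y}$ and $R_{WZ}$ at $d$. The definition of the transforms gives
\[
G(\lambda_c)\le\Delta R(d)\le G(\lambda_w).
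\]
If $r\ge2$, then $c_1(\pi)=0$, so $e^{-\lambda_c}\sim e^{-\lambda_w}\sim d/K$
and (\ref{eq:G}) applies to both sides. If $r=n$, the right side is zero for
small $d$. We have proved the second main result.

\begin{theorem}\label{th:order}
Let $W$ be a finite reduced channel with $n$ inputs, let $\pi$ have full
support, and let $K=E[k_Y-1]>0$. For the Hamming distance:
\begin{enumerate}
\item If $\pi\in\inter\Pi_n$, then $\Delta R(d)=0$ for all sufficiently
small $d$.
\item If $\pi\in(\inter\Pi_r)\setminus\Pi_{r+1}$ with $1\le r<n$, then
$\Delta R(d)\sim\gamma d^r$ as $d\to0$, where $0<\gamma<\infty$ and
\[
\gamma=\begin{cases}
\ln\dfrac{K}{K-c_1(\pi)}, & r=1,\\[2mm]
c_r(\pi)/K^r, & r\ge2 .
\end{cases}
\]
\end{enumerate}
These cases cover every source outside the boundaries of the convex sets
$\Pi_2,\dots,\Pi_n$, hence almost every source.
\end{theorem}

\subsection{Rate-Loss Assessment for Particular Channels}
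\label{sec:examples}

\subsubsection{Channels without zeros}
Let $W$ be positive, with rows $W_x$ that are not all equal. A profile of
depth one has a single point $x$ with $h=0$. Each $x'\ne x$, of weight $w$,
costs $w\ln w+wD(W_{x'}\|W_x)-w+1$, which has minimum
$1-e^{-D(W_{x'}\|W_x)}$. So $c_1(\pi)>0$, and for every source
\[
\Delta R(d)\sim d\,\ln
\frac{n-1}{\sum_x\pi(x)\sum_{x'\ne x}e^{-D(W_{x'}\|W_x)}} .
\]
For the example computed numerically in \cite{source}, a uniform source with
$a=0.1$ and $b=0.4$ in (\ref{eq:bac}), the slope is about $0.646$ nats.

\subsubsection{At most two candidates per output}
Suppose that all $k_y\le2$. Call a cycle with $\ell$ inputs \emph{frustrated}
if $\ell$ is odd or (\ref{eq:balanced}) fails. Let $g$ be the least $\ell$ of
a frustrated cycle, and put $r=\lfloor g/2\rfloor$. If there is no such cycle,
put $r=n$. The distance between inputs will mean half their distance
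in $\Gamma$.

Given $x_0$, let $h$ be the distance from $x_0$, truncated at $r$. On
$\{h<r\}$, define $w$ from $w(x_0)=1$ by the type I rule along a breadth-first
tree. Elsewhere put $w=0$. A two-point list inside $\{h<r\}$ that is not in
the tree closes a cycle with at most $2r-1$ inputs. This cycle is not
frustrated, so the list is of type I. All other lists are clearly of one of
the three types. Hence every $\delta_{x_0}$ is a base, and $\Pi_r$ is the
whole simplex.

If a base of depth $r+1$ gave mass to a point of a shortest frustrated cycle,
then $h\le r$ on that cycle. Its lists would all be of type I, making $\ell$
even and (\ref{eq:balanced}) true. So, when a frustrated cycle exists,
$\Pi_{r+1}$ contains no source of full support. Consequently, for
\emph{every} source,
\begin{equation}
\Delta R(d)\sim\gamma\,d^{\lfloor g/2\rfloor},\qquad\gamma>0,
\end{equation}
while $\Delta R(d)=0$ for small $d$ if no cycle is frustrated.

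As an illustration, take the noisy typewriter on $n\ge3$ letters, where $Y$ is
$X$ or $X+1$ modulo $n$ with equal probabilities. Here $K=1$. For even $n$
there is no loss at small $d$.

For $n=2r+1$, a profile of depth $r$ has a list of type III, since $h$ cannot
change by $\pm1$ at every step of an odd cycle. Both points of that list are
at distance at least $r$ from $\{h=0\}$. So $h$ is the distance from the
opposite letter, and $w=1$ on $\{h<r\}$. One of the two points has $w=0$,
which costs $1/2$, and the other may have $w=1$, which costs nothing. Hence
$c_r(\pi)=1/2$ for every source, and
\[
\Delta R(d)\sim\begin{cases}
d\ln2, & n=3,\\
\tfrac12\,d^{(n-1)/2}, & n=5,7,9,\dots
\end{cases}
\]
In particular, every positive integer occurs as an exponent.

\subsubsection{Near polygons}
Suppose that $\Gamma$ is connected, that $W(y|\cdot)$ is constant on each
$L_y$, and that every list has a unique point nearest to any given input. The
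last condition is the axiom of the near polygons of Shult and Yanushka
\cite{SY}. The distance from any $x_0$, with $w\equiv1$, is then a profile of
depth $n$. So every source has $\Delta R(d)=0$ for small $d$.

One example is a word $X$ of fixed length, with any distribution of full
support, from which $Y$ is obtained by erasing one uniformly chosen position.
Here the distortion counts wrongly reconstructed words.

\subsubsection{Groups}
Let $X=(X_1,X_2)$ be uniform on $\mathcal A^2$, for a finite group
$\mathcal A$ of order at least two. Let $Y$ reveal one of $X_1$, $X_2$ and
$X_1X_2$, chosen uniformly, together with the choice. The lists are the rows,
columns and symbol classes of the multiplication table. A \emph{transversal}
is a set that meets each list exactly once.
\begin{itemize}
\item If $S$ is a transversal, its translates
$\{(x_1,x_2v):(x_1,x_2)\in S\}$, $v\in\mathcal A$, partition $\mathcal A^2$
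into transversals. Let $V$ index the one containing $X$. Given $Y$, the
variable $V$ is uniform and in bijection with $X$. Passing $V$ through the
optimal test channel of a uniform source attains $R_{X|Y}(d)$ at every $d$.
\item Suppose that a profile of depth two exists, and let $S=\{h=0\}$ and
$x\in S$. A list missing $S$ would meet two of the lists through $x$ in two
distinct points with $h=1$, which no type allows. So $S$ is a transversal.
Without a transversal, therefore, $\Pi_2$ is empty and
$\Delta R(d)\sim\gamma d$ with $\gamma>0$.
\end{itemize}
The multiplication table of a finite group has a transversal if and only if
its Sylow $2$-subgroups are trivial or noncyclic. This is the Hall-Paige
conjecture \cite{HP}, whose proof was completed in \cite{Wilcox,Evans,Bray}.
Hence this source is free of rate loss for exactly those groups. For instance,
$\mathbb Z_2\times\mathbb Z_2$ has no loss at any distortion, while
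$\mathbb Z_4$, with the same $R_{X|Y}$, has a loss of order $d$.

\section{Conclusion}
For finite alphabets and sources of full support, the no-rate-loss property of
the Z-channel holds for all distortion measures exactly when the reduced
support graph is a forest. With a cycle, almost every source has a loss at
some Hamming distortion. At low distortion, almost every source has either no
loss or a loss of integer order, whose leading term is given by
Theorem~\ref{th:order}. That theorem does not classify the null set of sources
on the boundaries of the sets $\Pi_r$.

\begin{thebibliography}{19}
\bibitem{WZ} A. D. Wyner and J. Ziv, ``The rate-distortion function for source
coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory},
vol.~22, 1976.
\bibitem{Zamir} R. Zamir, ``The rate loss in the Wyner-Ziv problem,''
\emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{Wyner} A. D. Wyner, ``The rate-distortion function for source coding
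with side information at the decoder II: General sources,''
\emph{Inf. Control}, vol.~38, 1978.
\bibitem{PDT} E. Perron, S. Diggavi, and E. Telatar, ``The Kaspi
rate-distortion problem with encoder side-information: Binary erasure case,''
EPFL technical report, 2006.
\bibitem{VW} S. Verd\'u and T. Weissman, ``The information lost in erasures,''
\emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{Z} N. Deligiannis, A. Sechelea, A. Munteanu, and S. Cheng, ``The
no-rate-loss property of Wyner-Ziv coding in the Z-channel correlation case,''
\emph{IEEE Commun. Lett.}, vol.~18, 2014.
\bibitem{source} A. Sechelea, S. Cheng, A. Munteanu, and N. Deligiannis,
``Binary rate distortion with side information: The asymmetric correlation
channel case,'' arXiv:1510.07517, 2015.
\bibitem{journal} A. Sechelea, A. Munteanu, S. Cheng, and N. Deligiannis, ``On
the rate-distortion function for binary source coding with side information,''
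\emph{IEEE Trans. Commun.}, vol.~64, 2016.
\bibitem{Vorobev} N. N. Vorob'ev, ``Consistent families of measures and their
extensions,'' \emph{Theory Probab. Appl.}, vol.~7, 1962.
\bibitem{BFK} B. Brooks, A. Frankel, and E. Kamenica, ``Information
hierarchies,'' \emph{Econometrica}, vol.~90, 2022.
\bibitem{Berger} T. Berger, \emph{Rate Distortion Theory}. Prentice-Hall,
1971.
\bibitem{Erokhin} V. Erokhin, ``$\varepsilon$-entropy of a discrete random
variable,'' \emph{Theory Probab. Appl.}, vol.~3, 1958.
\bibitem{WW} H. S. Witsenhausen and A. D. Wyner, ``A conditional entropy bound
for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory},
vol.~21, 1975.
\bibitem{SY} E. Shult and A. Yanushka, ``Near $n$-gons and line systems,''
\emph{Geom. Dedicata}, vol.~9, 1980.
\bibitem{HP} M. Hall and L. J. Paige, ``Complete mappings of finite groups,''
\emph{Pacific J. Math.}, vol.~5, 1955.
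\bibitem{Wilcox} S. Wilcox, ``Reduction of the Hall-Paige conjecture to
sporadic simple groups,'' \emph{J. Algebra}, vol.~321, 2009.
\bibitem{Evans} A. B. Evans, ``The admissibility of sporadic simple groups,''
\emph{J. Algebra}, vol.~321, 2009.
\bibitem{Bray} J. N. Bray, Q. Cai, P. J. Cameron, P. Spiga, and H. Zhang,
``The Hall-Paige conjecture, and synchronization for affine and diagonal
groups,'' \emph{J. Algebra}, vol.~545, 2020.
\end{thebibliography}

\end{document}
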